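# Expected Shortfall of Data-Driven Long-Only Portfolios: Sharp Rates and a Transition at $2+\sqrt2$ Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data-driven portfolio of $n$ assets is obtained from $N$ past observations by discarding $q$ of them and maximizing the worst remaining return. The expected probability of falling below the resulting level is known to be $O((q+n)/N)$. This paper determines the expected *amount* of the shortfall. We consider long-only portfolios and iid return vectors whose entries have bounded $p$-th moments, $1<p<\infty$, with arbitrary dependence across assets. For $N\ge n$, $q\le N/2$ and every selection rule, the worst-case expected shortfall has exact order $((q+n^\kappa)/N)^{1-1/p}$, where $\kappa=\max\{1/p,(p-2)/(2p-2)\}$. The second branch of $\kappa$ is unavoidable for any method that announces, with probability at least $3/4$, a level no lower than the optimal Value-at-Risk level. The first branch comes from overfitting to rare large gains, and one extra linear constraint removes it, up to logarithms when $p\le2$. Hence discarding is minimax rate-optimal among such methods, uniformly over $N\ge n$ and small risk levels, if and only if $p\ge2+\sqrt2$. For bounded returns, $q=0$ and $N\ge n$, the exact order is $\sqrt n/N$.

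*Key words:* Scenario design, Portfolio optimization, Expected shortfall, Fat tails, Minimax lower bounds.

## 1 Preliminaries

Take $n\ge2$ assets, and let $r(t)\in\mathbb R^n$ be their returns on day $t=1,\dots,N$. We work under two assumptions.

**Assumption 1** *The vectors $r(t)$ are iid with unknown law $\mathbb P$. For a given $p\in(1,\infty)$, this law belongs to the class $\mathcal M_p$ defined by $\mathbb E|r_i|^p\le1$, $i=1,\dots,n$.* ★

**Assumption 2** *Portfolios belong to the simplex $\mathcal X=\{x\ge0:\mathbf 1^\top x=1\}$.* ★

The unit bound in Assumption 1 only fixes the scale. If the moments are bounded by $\sigma^p$, every shortfall below is multiplied by $\sigma$. No condition is placed on the dependence between assets.

Calafiore [4] proposed to compute a portfolio $x^*$ and a return level $\gamma^*$ directly from the data, by the max-min linear program of Young [18] with $q$ observations removed. Using the theory of random convex programs [3,5], he bounded the expected probability of the event $r^\top x^*<\gamma^*$ by a quantity of order $(q+n)/N$. He concluded that diversification must be paid for with a longer look-back period. Sharper probability bounds have since been obtained for special removal schemes [16] and for CVaR portfolios [1]. The sensitivity of max-min portfolios to the ratio $n/N$ is studied in [8].

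A probability bound says nothing about how large the shortfalls are. This matters most for fat-tailed returns, such as those used in the experiments of [4]. Two standard routes give information on the size; for comparison, take $q=0$.

- Hölder's inequality turns the probability bound into an expected shortfall of order $(n/N)^{1-1/p}$.
- Symmetrization and contraction [12] bound it by the Rademacher average of the $n$ assets. Over $\mathcal M_p$, this average can be as large as $n^{1/p}/N^{1-1/p}$, and also as large as $N^{-1/2}$.

Liu and Tong [13] give entropy-free bounds for regularized sample average approximation, in terms of norm moments that may themselves grow with $n$. For bounded data, margin bounds [9,10,17] control the probability of a shortfall of given depth. Combined with [4], they give an expected shortfall of order $\sqrt n/N$, up to logarithms in $n$ and $N$.

Here we find the exact order, with no logarithmic gap. With finite variances, for instance, it is $n^{1/4}/\sqrt N$, where both standard routes give at best $\sqrt{n/N}$. We also determine when a different method can do better. To the best of our knowledge, these rates and the threshold $2+\sqrt2$ are new.

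Several tools are borrowed. Our upper bounds use Maurey's sampling argument [14], in the way it is used for voting classifiers in [17]. The bounded case adapts a block argument from [2], and Section 4.3 uses the standard device of hiding independent signs on unobserved outcomes. Rare large entries are known to defeat $\ell_1$ minimization in sparse recovery [11]. A moment threshold for the optimality of least squares, in a different model, is found in [7].

## 2 The allocation problem and its shortfall

### 2.1 Discarding rules

A *method* is a measurable, possibly randomized, map from the data to a portfolio $x\in\mathcal X$ and a level $\gamma\in[-\infty,\infty)$.

**Definition 1 (Discarding rule)** *Let $0\le q<N$. A $q$-discarding rule selects a set $\mathcal I_q$ of $q$ days and returns a solution $(x^*,\gamma^*)$ of*
$$\max_{x\in\mathcal X,\ \gamma}\ \gamma\quad\text{subject to: } r^\top(t)x\ge\gamma,\quad t\notin\mathcal I_q,\tag{1}$$
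*in such a way that $r^\top(t)x^*\le\gamma^*$ for all $t\in\mathcal I_q$.* ★

This covers all the selection rules admitted in [4]. The *optimal* rule chooses $\mathcal I_q$ so as to maximize $\gamma^*$.

### 2.2 Probability and size of the shortfall

For a fixed pair $(x,\gamma)$, define
$$V(x,\gamma)\doteq\mathbb P\{r^\top x<\gamma\},\qquad L(x,\gamma)\doteq\mathbb E(\gamma-r^\top x)_+ .$$
Write $V^*,L^*$ for their values at $(x^*,\gamma^*)$. The subject of [4] is $\mathbb E_{\mathbb P^N}\{V^*\}$; ours is the *expected shortfall* $\mathbb E_{\mathbb P^N}\{L^*\}$. The quantity $L$ also controls CVaR, since the mean of the worst fraction $z$ of the portfolio's returns is at least $\gamma-L(x,\gamma)/z$, see [15].

A method can make $L$ small by announcing a very low level, so comparisons need a benchmark. For $z\in[0,1)$, the optimal Value-at-Risk level is
$$\gamma_z(\mathbb P)\doteq\max\{\gamma: V(x,\gamma)\le z\text{ for some }x\in\mathcal X\}.$$
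We set it to $-\infty$ if the set is empty. Otherwise the maximum is attained, because $V$ is lower semicontinuous and $\mathcal X$ is compact.

**Definition 2 (Competitive method)** *A method is $z$-competitive if, for every $\mathbb P\in\mathcal M_p$, its level is at least $\gamma_z(\mathbb P)$ with probability at least $3/4$. We denote by $\mathcal R(z)$ the infimum of $\sup_{\mathbb P\in\mathcal M_p}\mathbb E_{\mathbb P^N}\{L(x,\gamma)\}$ over these methods.* ★

Every discarding rule is $0$-competitive: a pair with $V=0$ is almost surely feasible in (1).

## 3 Expected shortfall of the data-driven portfolio

From now on, $c$ and $C$ are positive constants that depend only on $p$, and $\asymp$ means equality up to such constants. Put
$$a\doteq1-\frac1p,\qquad \ell\doteq\ln(en),\qquad m\doteq\min\{n,N\},$$
$$\Phi\doteq\Big(\frac mN\Big)^{a}\sqrt{\frac{\ln(en/m)}m},\qquad \Psi\doteq\begin{cases}\Phi&\text{if }p>2,\\ \ell^2/N^a&\text{if }p\le2.\end{cases}$$
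When $N\ge n$, we have $\Phi=n^{1/2-1/p}/N^a$.

**Theorem 1 (Exact order for every rule)** *Let Assumptions 1–2 hold, with $N\ge n^{1/p}$ and $q\le N/2$. Every $q$-discarding rule satisfies*
$$\sup_{\mathbb P\in\mathcal M_p}\mathbb E_{\mathbb P^N}\{L^*\}\asymp\Big(\frac{q+n^{1/p}}N\Big)^a+\Phi .\tag{2}$$
*In particular, for $N\ge n$,*
$$\sup_{\mathbb P\in\mathcal M_p}\mathbb E_{\mathbb P^N}\{L^*\}\asymp\Big(\frac{q+n^{\kappa}}N\Big)^a,\qquad \kappa\doteq\max\Big\{\frac1p,\ \frac{p-2}{2p-2}\Big\}.\tag{3}$$ ★

**Proof of Theorem 1:** see Appendix A.2 for the upper bound and Section 4 for the lower bound.

**Remark 1** Equation (3) replaces $n$ by an effective number of assets $n^\kappa$. The exponent is not monotone in $p$. Its branches cross when $p^2-4p+2=0$, that is, at $p=2+\sqrt2$, where $\kappa$ has its minimum $1-1/\sqrt2$.

| $p$ | $2$ | $3$ | $2+\sqrt2$ | $4$ | $6$ | $\to\infty$ |
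|---|---|---|---|---|---|---|
| $\kappa$ | $1/2$ | $1/3$ | $0.293$ | $1/3$ | $2/5$ | $\to1/2$ |

No such reduction is possible for the shortfall *probability*: see the end of Section 4.3. ★

We next ask which terms of (2) are due to the method. Consider the following variant of the optimal rule, which limits the exposure to assets with large sample moments:
$$\begin{aligned}\max_{x\in\mathcal X,\ \gamma,\ |D|\le q}\ \gamma\quad\text{subject to: }\ &r^\top(t)x\ge\gamma,\quad t\notin D,\\ &\sum_{i=1}^n x_i\sum_{t\notin D}|r_i(t)|^p\le22N .\end{aligned}\tag{4}$$
If (4) is infeasible, the method announces $\gamma=-\infty$. For $q=0$, it is the linear program (1) with one more constraint.

**Theorem 2 (Limit for all methods)** *Let Assumptions 1–2 hold, with $N\ge n^{1/p}$ and $0\le z\le1/44$. Then*
$$c\,(z^a+\Phi)\le\mathcal R(z)\le C\,(z^a+\Psi).\tag{5}$$
*In particular, the two sides match for $p>2$. Moreover, if $q\le N/2$ and $q+1\ge22zN$, the solution of (4) has expected shortfall at most $C[(q/N)^a+\Psi]$, and its level is at least $\gamma_z(\mathbb P)$ with probability at least $1-4^{-(q+1)}$.* ★

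**Proof of Theorem 2:** see Appendix A.3 for the upper bound and Sections 4.1 and 4.3 for the lower bound.

**Corollary 1 (When discarding is optimal)** *Let $N\ge n$ and $0\le z\le 1/44$. The best worst-case expected shortfall among $z$-competitive discarding rules has order $z^a+(n^\kappa/N)^a$. Its ratio to $\mathcal R(z)$ is bounded uniformly in such $n,N,z$ if and only if $p\ge2+\sqrt2$.* ★

**Proof of Corollary 1:** see Appendix A.3.

The constants above depend on $p$, so bounded returns need a separate argument.

**Theorem 3 (Bounded returns)** *Let the returns be iid with $|r_i|\le1$, let Assumption 2 hold, and let $q=0$, with ties in (1) broken lexicographically. Then $\mathbb E_{\mathbb P^N}\{L^*\}\le C_0\sqrt n/N$.*

*Conversely, let $N\ge n$. Any method whose level is at least $\gamma_0(\mathbb P)$ with probability at least $3/4$, on every such market, has worst-case expected shortfall at least $c_0\sqrt n/N$. The constants $c_0,C_0>0$ are absolute.* ★

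**Proof of Theorem 3:** see Appendix A.4 and Section 4.3.

## 4 Three extremal markets

Each term of (2) is produced by one market. In all three, the days are either *calm*, with $r=0$, or *turbulent*. Throughout, $N\ge n^{1/p}$.

### 4.1 A common crash

With probability $\pi$, let $r=-\pi^{-1/p}\mathbf 1$. This law is in $\mathcal M_p$, and $L(x,\gamma)\ge\pi^a$ whenever $\gamma\ge0$.

Take $\pi=q/(4N)$, with $q\ge1$. By Markov's inequality, at most $q$ crashes are observed with probability at least $3/4$. Any $q$-discarding rule has at least $q+1$ days with $r^\top(t)x^*\le\gamma^*$, namely the discarded days and an active one. On the above event one of these days is calm, so $\gamma^*\ge0$. Thus $\mathbb E\{L^*\}\ge c(q/N)^a$.

Taking instead $\pi=z>0$ gives $\gamma_z\ge0$, and hence $\mathcal R(z)\ge\frac34z^a$.

### 4.2 A crash with one winner

Let $g=n^{1/p}$, $\pi=g/(4N)$ and $\Lambda=(2\pi)^{-1/p}$. With probability $\pi$, let
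$$r=\Lambda\,(g\,e_I-\mathbf 1),$$
where $e_I$ is a uniformly random coordinate vector. Then $\mathbb E|r_i|^p\le\frac12(1+g^p/n)=1$.

With probability at least $3/4$, the number $T$ of observed turbulent days is at most $g$. If $1\le T\le g$, assign weight $1/T$ to the winner of each such day. This portfolio earns at least $\Lambda(g/T-1)\ge0$ on every observed turbulent day. Hence $\gamma^*\ge0$ whenever $T\le g$, for every rule and every $q<N$.

Out of sample, no portfolio supports this level. For all $x\in\mathcal X$ and $\gamma\ge0$,
$$L(x,\gamma)\ge\pi\Lambda\,\mathbb E(1-gx_I)=\pi\Lambda\,(1-n^{-a}).$$
Therefore $\mathbb E\{L^*\}\ge c\,(n^{1/p}/N)^a$.

**Remark 2** This bound also holds for any method whose level is *almost surely* at least $\gamma_0(\mathbb P)$, for all $\mathbb P\in\mathcal M_p$. Given a sample with $T\le g$, consider a law that gives tiny positive masses to its turbulent returns and the remaining mass to $0$. This law is in $\mathcal M_p$, has $\gamma_0\ge0$, and produces the sample with positive probability. So the method must announce $\gamma\ge0$ on that sample.

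Together with Section 4.3, this shows that (1) with $q=0$ is rate-optimal for every $p$ among methods that never understate $\gamma_0$. Program (4) gains by occasionally understating it. ★

### 4.3 A hidden perfect hedge

**Construction.** Let $b\ge1$ be an integer and $d$ a power of two, with $bd\le N$. Equip $\mathbb R^b$ with the norm $\|w\|=(b^{-1}\sum_u|w_u|^p)^{1/p}$.

Let $W$ be a subset of the unit ball whose convex hull contains the ball of radius $1/2$. A maximal $1/2$-separated subset has this property and has at most $5^b$ elements. For $b=1$, take $W=\{-1,1\}$.

Let $(h_{jv})$ be a $d\times d$ Hadamard matrix. Index the assets by $(w,j)\in W\times\{1,\dots,d\}$. We shall ensure that $d|W|\le n$; any remaining assets are copies of these.

Let $K\ge1$ be a constant in Khintchine's inequality, so that a sum of $d$ independent signs has $L^p$ norm at most $K\sqrt d$. Set
$$\pi=\frac{bd}{4N},\qquad\Lambda=\frac{\pi^{-1/p}}2,\qquad\theta=\frac1{8K\sqrt d}.$$
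For $y\in\{-1,1\}^{b\times d}$, the market $\mathbb P_y$ has $bd$ types $(u,v)$ of turbulent day, each of probability $1/(4N)$. On type $(u,v)$, asset $(w,j)$ returns
$$\Lambda\,(y_{uv}w_uh_{jv}-\theta).$$
Its $p$-th moment is at most $\pi\Lambda^p(1+\theta)^p\le1$, so $\mathbb P_y\in\mathcal M_p$.

**Most of these markets contain a perfect hedge.** Draw $y$ uniformly. Define $\xi_j\in\mathbb R^b$ by $\xi_{ju}=d^{-1}\sum_vh_{jv}y_{uv}$, so that $y_{uv}=\sum_j\xi_{ju}h_{jv}$. Since $\mathbb E\|\xi_j\|\le K/\sqrt d$, with probability at least $3/4$ we have $\sum_j\|\xi_j\|\le4K\sqrt d$.

For such $y$, write $\theta\xi_j=\sum_wx_{wj}w$ with $x_{wj}\ge0$ and $\sum_wx_{wj}=2\theta\|\xi_j\|$. These weights sum to at most one. Spread the remaining weight over the assets $(w,1)$ according to a convex combination of $W$ that equals zero. The resulting portfolio returns $\Lambda(\theta y_{uv}^2-\theta)=0$ on every type. Thus $\gamma_0(\mathbb P_y)\ge0$.

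**No method can find it.** Since $\gamma_z\ge\gamma_0$, a $z$-competitive method announces $\gamma\ge0$ with probability at least $9/16$, jointly over $y$ and the data. A given type occurs in the sample with probability at most $1/4$. So, with probability at least $5/16$, both $\gamma\ge0$ and the type $(u,v)$ is unobserved.

Condition on the sequence of types, the signs of the observed types, and the method's randomization. Then $(x,\gamma)$ is fixed, while an unobserved $y_{uv}$ is still a uniform sign. The return of $x$ on that type has conditional mean $-\Lambda\theta$. Summing over types,
$$\mathbb E_y\,\mathbb E_{\mathbb P_y^N}\{L(x,\gamma)\}\ge\tfrac5{16}\,\pi\Lambda\theta\ge c\,\frac{\pi^a}{\sqrt d}.\tag{6}$$

**Choice of parameters.** There are two cases.

- If $n<5m$, take $b=1$ and let $d$ be the largest power of two not exceeding $m/2$. Then $2d\le n$ and $d>m/4$.
- If $n\ge5m$, then $m=N$. Take $b=\min\{N,\lfloor\log_5(n/N)\rfloor\}$ and let $d$ be the largest power of two not exceeding $N/b$. Then $d5^b\le n$ and $\pi\ge1/8$. Also $b\ge c\ln(en/N)$, because $N\ge n^{1/p}$.

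In both cases (6) is at least $c\Phi$. This completes the lower bounds in Theorems 1 and 2.

For Theorem 3, use the first case with $\Lambda=1/2$ and $K=1$. The latter is allowed because $\mathbb E|\xi_j|\le d^{-1/2}$. The returns lie in $[-1,1]$, and $\frac5{16}\pi\Lambda\theta\ge c_0\sqrt n/N$.

Finally, on an unobserved type, at least one of the two signs makes the return of $x$ negative. So, for $N\ge n$, every competitive method has expected shortfall probability at least $5\pi/32\ge cn/N$ on some $\mathbb P_y$.

**Remark 3** The lower bounds do not depend on atoms or ties. Add independent noise, uniform on $[0,\delta]^n$, and divide the returns by $1+\delta$. The arguments giving $\gamma\ge0$ are unaffected, and $L$ changes by $O(\delta)$ at level zero. The bounds on the expected shortfall therefore hold over markets with densities, as considered in [4]. ★

## 5 Conclusions

For long-only portfolios under a $p$-th moment bound and $N\ge n$, the shortfall probability of the max-min portfolio involves all $n$ assets, while its expected shortfall involves only $n^\kappa$. No selection rule changes this worst-case order. For $p\ge2+\sqrt2$, no competitive method improves on it either. For smaller $p$, an exposure limit improves it by a power of $n$.

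The constants have not been optimized. For $p\le2$, the bounds in (5) do not match, although Theorem 1 remains sharp.

## A Appendix: proofs

### A.1 A margin lemma

For a set $D$ of days, define
$$\hat L_D=\frac1N\sum_{t\notin D}(\gamma-r^\top(t)x)_+,\qquad\hat M_D=\frac1N\sum_{t\notin D}\sum_ix_i|r_i(t)|^p .$$

**Lemma 1** *Let $\mathbb P\in\mathcal M_p$. There is a random variable $J\ge1$, with $\mathbb EJ\le C\ell$, such that simultaneously for all $x\in\mathcal X$, $\gamma\in\mathbb R$ and $|D|\le3N/4$,*
$$L(x,\gamma)\le20\hat L_D+C(1+\hat M_D)^{1/p}\Big[\Big(\frac{|D|+J}N\Big)^a+\Psi\Big].$$ ★

**Proof.** *Step 1: grids.* Let $G_k=\{x\in\mathcal X:kx\in\mathbb Z^n\}$. For an integer $j\ge\ln n$, let $k_j\ge1$ be the largest $k$ with $|G_k|\le e^j$. We claim that
$$k_j\ge\frac j{16\ln(2en/j)}\quad(j\le2n),\qquad k_j\ge\frac{ne^{j/n}}9\quad(j>2n).\tag{A.1}$$
Use $|G_k|\le\binom{n+k}k$. For the first bound, put $u=\ln(2en/j)\ge1$. Any $k\le j/(8u)$ satisfies
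$$\ln|G_k|\le k\ln(2en/k)\le j\,\frac{u+\ln8u}{8u}\le j.$$
For the second, any $k\le n(e^{j/n-1}-1)$ satisfies $|G_k|\le(e(n+k)/n)^n\le e^j$. Rounding down loses at most a factor of two.

Let $\rho=\min\{1/2,a\}$. Then
$$\sum_{\ln n\le j\le N}j^{-1/p}k_j^{-\rho}\le CN^a\Psi.\tag{A.2}$$
Indeed, for $p>2$ the terms with $j\le2n$ are at most $4j^{-1/2-1/p}\sqrt{\ln(2en/j)}$. Their sum is at most $Cm^{1/2-1/p}\sqrt{\ln(en/m)}$. For $p\le2$ they are at most $C\ell^a/j$, and their sum is at most $C\ell^2$. Terms with $j>2n$ occur only when $m=n$, and they sum to at most $Cn^{a-\rho}$.

*Step 2: a uniform event.* Let $E_j$ be the following event: for all $x'\in G_{k_j}$ and $\eta\in\mathbb R$, if at most $3j$ days have $r^\top(t)x'<\eta$, then $V(x',\eta)\le9j/N$.

This is automatic if $9j\ge N$. Otherwise fix $x'$, and let $\eta_0$ be the lower $(9j/N)$-quantile of $r^\top x'$. Failure at $x'$ forces $\eta>\eta_0$, so at most $3j$ days have $r^\top(t)x'\le\eta_0$. The number $B$ of such days is binomial with mean at least $9j$. Hence
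$$\Pr\{B\le3j\}\le3^{3j}\,\mathbb E3^{-B}\le(27e^{-6})^j\le e^{-2j}.$$
By a union bound, $E_j$ fails with probability at most $e^{-j}$. Let $J$ be the least integer $\ge\ln n$ such that $E_j$ holds for all $j\ge J$. Then $\mathbb EJ\le\ln n+3$.

*Step 3: sampling the portfolio.* Fix $x,\gamma,D$, and put $h=\max\{|D|,J\}$ and $u_0=10h/N$.

If $u_0>1/2$, averaging over the days outside $D$ gives $\gamma\le4\hat L_D+4\hat M_D^{1/p}$. Since $L\le\gamma_++1$, the lemma follows. Assume from now on that $u_0\le1/2$.

Let $x'\in G_k$ be the average of $k$ independent vertices of $\mathcal X$, each equal to $e_i$ with probability $x_i$. The Marcinkiewicz–Zygmund inequality [6] states that $\mathbb E|\sum Y_i|^p\le C\,\mathbb E(\sum Y_i^2)^{p/2}$ for independent centered variables. It gives a constant $A$, depending only on $p$, such that
$$\mathbb E|v^\top(x'-x)|^p\le A^pk^{-\rho p}\sum_ix_i|v_i|^p\qquad\text{for all }v\in\mathbb R^n .$$
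For $h\le j\le N/10$, take $k=k_j$ and
$$\theta_j=A\big(N(1+\hat M_D)/j\big)^{1/p}k_j^{-\rho}.$$
By Markov's inequality, the quantity
$$\#\{t\notin D:|r^\top(t)(x'-x)|>\theta_j\}+N\,\mathbb P\{|r^\top(x'-x)|>\theta_j\}$$
has mean at most $j$ over the choice of $x'$. Fix an $x'$ for which it is at most $j$.

Let $y_j$ be the $j$-th smallest return of $x$ outside $D$. At most $|D|+(j-1)+j\le3j$ days have $r^\top(t)x'<y_j-\theta_j$. So $E_j$ gives $V(x',y_j-\theta_j)\le9j/N$, and consequently
$$V(x,y_j-2\theta_j)\le10j/N.\tag{A.3}$$

*Step 4: integration.* Let $Q$ be the quantile function of $r^\top x$, so that $L=\int_0^1(\gamma-Q(u))_+\,du$. By (A.3), $Q(u)\ge y_j-2\theta_j$ for $u>10j/N$. With (A.2), this yields
$$\int_{u_0}^1(\gamma-Q(u))_+\,du\le\frac{10}N\sum_{j=h}^{\lfloor N/10\rfloor}\big[(\gamma-y_j)_++2\theta_j\big]\le10\hat L_D+C(1+\hat M_D)^{1/p}\Psi .$$
By Hölder's inequality, the integral over $[0,u_0]$ is at most $u_0\gamma_++u_0^a$. Since $\gamma_+\le L+1$, this is at most $L/2+2u_0^a$. Moving $L/2$ to the left proves the lemma. □

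### A.2 Upper bound in Theorem 1

We use only the fact that $r^\top(t)x^*\ge\gamma^*$ outside a set $\mathcal I_q$ of $q$ days. Choose two thresholds,
$$\tau=(N/\ell)^{1/p},\qquad\lambda=(81Nn^a)^{1/p}.$$
Let $s_i=r_i\mathbb 1\{|r_i|\le\tau\}$, and let $L_s$ be the shortfall computed with $s$ in place of $r$. The law of $s$ is in $\mathcal M_p$, and
$$L\le L_s+\tau^{1-p}=L_s+(\ell/N)^a.$$
Define $\mathcal H=\{t:\|r(t)\|_\infty>\lambda\}$ and
$$\bar M=\max_i\frac1N\sum_t|s_i(t)|^p,\qquad S=\max_i\frac1N\sum_t|r_i(t)|\,\mathbb 1\{\tau<|r_i(t)|\le\lambda\}.$$

Suppose each of $Z_1,\dots,Z_n$ is a sum of independent variables in $[0,\beta]$ and has mean at most $\mu$. Then $\mathbb Ee^{wZ_i/\beta}\le\exp((e^w-1)\mu/\beta)$ for $w>0$. Jensen's inequality gives
$$\mathbb E\max_iZ_i\le\frac{\beta\ln n+(e^w-1)\mu}w.\tag{A.4}$$
For $\bar M$, take $\beta=1/\ell$, $\mu=1$ and $w=1$. This gives $\mathbb E\bar M\le e$.

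For $S$, take $\beta=\lambda/N$, $\mu=(\ell/N)^a$ and $w=\ln(1+\beta/\mu)$. Here $\beta/\mu\ge(n^{1/p}/\ell)^a$, so $w\ge c\ell$. Therefore
$$\mathbb ES\le\beta\ell/w\le C(n^{1/p}/N)^a.$$

Each day belongs to $\mathcal H$ with probability at most $n\lambda^{-p}=n^{1/p}/(81N)\le1/81$. Hence
$$\mathbb E|\mathcal H|\le n^{1/p},\qquad\Pr\{|\mathcal H|>N/4\}\le2^N81^{-N/4}=(2/3)^N.$$

On the event $|\mathcal H|\le N/4$, apply Lemma 1 to the returns $s(t)$, with $D=\mathcal I_q\cup\mathcal H$. For $t\notin D$, the shortfall $(\gamma^*-s^\top(t)x^*)_+$ is at most $\sum_ix_i^*|r_i(t)|\mathbb 1\{\tau<|r_i(t)|\le\lambda\}$. Thus $\hat L_D\le S$ and $\hat M_D\le\bar M$, and
$$L^*\le\Big(\frac\ell N\Big)^a+20S+C(1+\bar M)^{1/p}\Big[\Big(\frac{q+|\mathcal H|+J}N\Big)^a+\Psi\Big].$$
Take expectations, using Hölder's inequality with exponents $p$ and $1/a$. Since $\ell\le Cn^{1/p}$ and $\Psi\le C[(n^{1/p}/N)^a+\Phi]$, the result has the order stated in (2).

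On the complementary event, use $L^*\le1+\frac2N\sum_t\|r(t)\|_\infty$. The right-hand side has $L^p$ norm at most $1+2n^{1/p}\le1+2N$. This event therefore contributes at most $(1+2N)(2/3)^{aN}\le CN^{-a}$. □

### A.3 Upper bound in Theorem 2, and Corollary 1

A feasible point of (4) has $\hat L_D=0$ and $\hat M_D\le22$. Since $N\ge n^{1/p}$, we have $(\ell/N)^a\le C\Psi$. Lemma 1 then bounds the expected shortfall by $C[(q/N)^a+\Psi]$.

For the level, assume $\gamma_z>-\infty$ and let $x_z$ attain it. Put
$$Y_t=\sum_ix_{z,i}|r_i(t)|^p,\qquad\omega=\frac{22N}{q+1}.$$
Let $Z_t=1$ if $r^\top(t)x_z<\gamma_z$, and $Z_t=\min\{1,Y_t/\omega\}$ otherwise. These are independent variables in $[0,1]$, with
$$\mathbb E\sum_tZ_t\le zN+N/\omega\le(q+1)/11.$$
By Chernoff's bound, $\sum_tZ_t\ge q+1$ has probability at most $(e/11)^{q+1}\le4^{-(q+1)}$.

Outside that event, $D=\{t:Z_t=1\}$ has at most $q$ elements, and $\sum_{t\notin D}Y_t\le\omega(q+1)=22N$. So $(x_z,\gamma_z,D)$ is feasible in (4). Choosing $q=\lfloor22zN\rfloor$ proves the upper bound in (5).

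For Corollary 1, the lower bound follows from (5) and Section 4.2, which holds for every $q<N$. The optimal rule with $q=\lfloor4zN\rfloor$ is $z$-competitive by Markov's inequality, and Theorem 1 gives the matching upper bound.

If $p\ge2+\sqrt2$, then $(n^\kappa/N)^a=\Phi$, so the ratio is bounded by (5). Otherwise take $z=0$. The ratio is at least $c\,n^{(4p-p^2-2)/(2p^2)}$ for $2<p<2+\sqrt2$, and at least $c\,n^{a/p}/\ell^2$ for $p\le2$. Both are unbounded in $n$. □

### A.4 Upper bound in Theorem 3

In this subsection all constants are absolute. Add the constraint $\gamma\le1$, so that every subset of days defines a solution.

A *basis* is a set of at most $n$ days that gives the same solution as all $N$ days. One exists by Helly's theorem, applied in the $n$-dimensional affine hull of $\mathcal X\times\mathbb R$ to the constraints and the convex set of lexicographically better points. Every superset of a basis gives the same solution. Put $U^*=\{r:r^\top x^*<\gamma^*\}$.

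**Lemma 2** *Fix a Borel set $H$, an integer $j\ge1$ and $A\ge2$. The probability that $\mathbb P(H\cap U^*)>Aj/N$ while some basis has at most $j$ returns in $H$ is at most $(4e^{-A/4})^j$.* ★

**Proof.** We may assume $u\doteq Aj/N<\mathbb P(H)$. Split the days into $2j$ blocks, each of size at least $N/(4j)$. On the stated event, some union $F$ of $j$ blocks contains no basis day with return in $H$. Deleting all days of $F$ whose return is in $H$ then leaves the solution unchanged.

Fix $F$. Condition on which days are deleted and on the returns of the other days. The $\nu$ deleted returns are iid with law $\mathbb P(\cdot\mid H)$. Consider the event that the reduced solution is violated on a subset of $H$ of mass greater than $u$, but by none of the deleted returns. Since $\nu$ is binomial, this event has probability at most
$$\mathbb E\big(1-u/\mathbb P(H)\big)^\nu=(1-u)^{|F|}\le e^{-Aj/4}.$$
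There are at most $4^j$ choices of $F$. □

Taking $H=\mathbb R^n$ and $j=n$ shows that $\mathbb E\{(V^*)^2\}\le C(n/N)^2$.

For each integer $j$ with $\ln n\le j\le n$, put $k=\min\{k_j,n\}$ and $\theta_j=\sqrt{2\ln(4n/j)/k}$. By (A.1),
$$n^{-1/2}\le\theta_j\le C\ln(2en/j)/\sqrt j,\qquad\text{so that}\qquad\sum_j\theta_j\le C\sqrt n.$$
Consider the sets $H=\{r:r^\top x'<\eta\}$, where $x'\in G_k$ and $\eta$ is a multiple of $\theta_j$ in $[-1-2\theta_j,1]$. There are at most $3e^{2j}$ of them. With $A=24$, the event in Lemma 2 occurs for one of these sets with probability at most $e^{-j}$.

Let $J'$ be the least integer $\ge\ln n$ such that this happens for no $j\in[J',n]$. Then $\mathbb E\{(J')^2\}\le C\ell^2$.

Fix a basis and $j\in[J',n]$. Assume $V^*>0$, since otherwise $L^*=0$. Sample $x'\in G_k$ from $x^*$ as in Lemma 1, and call $r$ *bad* if $|r^\top(x'-x^*)|>\theta_j$. By Hoeffding's inequality, each $r\in[-1,1]^n$ is bad with probability at most $j/(2n)$. So some $x'$ satisfies
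$$\frac{\#\{\text{bad basis returns}\}}n+\frac{\mathbb P\{r\in U^*:r\text{ is bad}\}}{V^*}\le\frac jn .$$
Choose $\eta\in[\gamma^*-2\theta_j,\gamma^*-\theta_j]$ on the grid. Only bad basis returns can lie in the corresponding $H$, so $\mathbb P(H\cap U^*)\le24j/N$. Any $r$ with $r^\top x^*<\gamma^*-3\theta_j$ is in $U^*$, and is either bad or in $H$. Therefore
$$V(x^*,\gamma^*-3\theta_j)\le j\Delta,\qquad\Delta\doteq\frac{24}N+\frac{V^*}n .$$

For $\theta\ge0$, use the first $j\in[J',n]$ with $3\theta_j\le\theta$. If there is none, use $V^*\le n\Delta$. In either case,
$$V(x^*,\gamma^*-\theta)\le\Delta\,\big(J'+\#\{j:3\theta_j>\theta\}\big).$$
Integrating over $\theta\in[0,2]$ gives $L^*\le\Delta(2J'+C\sqrt n)$. Since $\mathbb E\{\Delta^2\}\le C/N^2$, the Cauchy–Schwarz inequality yields $\mathbb E_{\mathbb P^N}\{L^*\}\le C_0\sqrt n/N$. □
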